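# Generic Identifiability of Transformed Low-Rank Quantile Surfaces with a Free Basis of Any Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

In the low-rank quantile surface (LRQS) model of Kamimura and Pham, the conditional quantiles of the effect have finite rank after an unknown monotone transformation. Their identifiability theory lets the reverse model choose its quantile basis only when it has one component. We remove this restriction. For every number $L$ of reverse components, with both basis and transformation unknown, a reverse-compatible cause log-density agrees locally, up to an additive constant, with a member of a $(6L-1)$-parameter family determined by the forward mechanism. Neither the cause density nor the reverse representation is assumed differentiable, and the conclusion persists for limits of reverse models. Consequently, for smooth mechanisms and generic causes, the population LRQS score is positive in the anticausal direction at all fitted ranks simultaneously. When the conditional score has boundedly many critical points, we also obtain a finite-parameter description on the whole support.

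## 1 Introduction

A joint law of two variables can be factorized in either order, so its causal direction is identifiable only relative to a restricted model class. For additive noise, Hoyer et al. (2009) showed that a reverse model forces the cause log-density to solve a differential equation. The ambiguous causes then form a finite-dimensional set. Such a conclusion becomes harder to prove as the reverse model gains unknown functions.

Kamimura and Pham (2026) introduced a particularly flexible class. A reverse LRQS model with $L$ components asserts that

$$Q_{X\mid Y=y}(u)=g\Big(a(y)+\sum_{k=1}^L b_k(y)q_k(u)\Big),$$

where all $2L+2$ functions are unknown and $g$ is increasing. They proved that compatible cause log-densities depend locally on at most $2L+3$ parameters if the $q_k$ are prescribed. For a free basis they obtained nine parameters when $L=1$.

Three questions remain. First, their algorithm learns the basis and uses two components by default, a case neither theorem covers. Second, their score is an infimum, and they deduce its positivity only after assuming that zero score implies an exact representation. Third, their theorems describe the cause only on some small interval.

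We address all three:

- **Any rank with a free basis.** We prove generic identifiability for every $L$, with $6L$ parameters including the additive constant (Theorem 1). For $L=1$ this lowers nine to six under weaker assumptions.
- **Positive anticausal score.** The same bound holds for limits of reverse models. Hence the reverse score is generically positive, with no assumption that its infimum is attained (Corollary 3).
- **The whole support.** Under a global condition on the mechanism, finitely many parameters determine the entire density of an exactly reversible cause (Theorem 2).

## 2 Related work

Identifiability of post-nonlinear and location-scale models was studied by Zhang and Hyvärinen (2009) and Immer et al. (2023). Both are one-component LRQS models. Xi et al. (2025) describe a mechanism by its velocity field. Chen et al. (2026) bound the dimension of the exceptional set by $k+2$ when that field lies in the span of $k$ prescribed functions. To our knowledge, no earlier result treats an unknown transformation together with two or more unknown quantile components.

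The closest result is Theorem 2 of Kamimura and Pham (2026). From its proof we take the idea of working at one conditioning value, inverting the conditional score there, and recovering the cause by Bayes' rule. Their elimination of the basis is specific to $L=1$, and we replace it by a weak formulation of the rank condition.

We also borrow three general tools. Gaining regularity by integration is standard for functional equations (Járai, 2005). Quasi-derivatives turn equations with rough coefficients into first-order systems (Zettl, 1975). Logarithmic limits of singular matrices are tropically singular (Develin et al., 2005). For finite matrices, rank under an unknown monotone transformation is studied by Lienkaemper (2023).

## 3 The model

Fix a forward conditional density $r(y\mid x)$ and let $\xi=\log p_X$ be a Borel log-density. Equalities involving $\xi$ hold almost everywhere. Write

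$$p(x\mid y)=\frac{e^{\xi(x)}r(y\mid x)}{p_Y(y)},\qquad F(x,y)=\int_{-\infty}^x p(x'\mid y)\,dx',$$

and let $Q(y,\cdot)$ be the quantile function of $F(\cdot,y)$.

For $L\ge1$, the class $\mathcal M_L$ consists of all surfaces

$$g(z(y,u)),\qquad z(y,u)=a(y)+\sum_{k=1}^L b_k(y)q_k(u). \tag{1}$$

Here $a,b_k,q_k$ are arbitrary real Borel functions, and $g$ is nondecreasing on an interval containing the values of $z$. This class contains every reverse LRQS model with $L$ components. The forward mechanism is not required to have low rank.

## 4 Identifiability

**Definition 1 (Reverse-compatible marginals).** The set $\mathcal B_L(r)$ consists of those $\xi$ for which $Q$ equals a member of $\mathcal M_L$ almost everywhere. The larger set $\overline{\mathcal B}_L(r)$ consists of those $\xi$ for which $Q$ is an almost-everywhere limit of a sequence in $\mathcal M_L$. In both cases the measure is $p_Y(y)\,dy\,du$.

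**Notion of genericity.** A *$d$-parameter family* is a $C^1$ function $\Xi(\theta,x)$ on an open subset of $\mathbb R^d\times\mathbb R$. Countably many such families can be merged into one, by mapping their parameter spaces diffeomorphically onto disjoint open cubes. Section 5 converts containment in such a family into a measure-zero statement.

The first two assumptions concern an open rectangle $I\times J$, which may depend on $\xi$.

**Assumption 1 (Score variation).** On $I\times J$, the density $r$ is positive and $C^{L+2}$, and $\partial_x\partial_y\log r$ has no zeros.

**Assumption 2 (Regularity in the conditioning variable).** The function $\xi$ is locally bounded on $I$. For some $x_0\in I$, the functions $p_Y$ and $F(x_0,\cdot)$ are $C^{L+1}$ on $J$.

For $L=1$, the hypotheses of Kamimura and Pham imply both assumptions on a small rectangle.

### 4.1 General $L$, free basis

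Transformations can degenerate along a sequence of models. For example, $n^{-1}\log(e^{n(y+u)}+e^{n(2y+3u)})$ belongs to $\mathcal M_2$ and tends to a maximum of two planes. The following proposition shows that an exact low-rank structure nevertheless survives on a smaller rectangle. It is proved in Appendix A.1.

**Proposition 1 (Limits of LRQS surfaces).** Let $Q$ be continuous on an open rectangle $R$, and strictly increasing or strictly decreasing in each variable. Suppose $Q$ is a Lebesgue-almost-everywhere limit on $R$ of members of $\mathcal M_L$. Then there are an open rectangle $R_1=J_1\times U\subseteq R$ and a nonconstant nondecreasing function $h$ on the open interval $Q(R_1)$ such that $M=h\circ Q$ satisfies

$$\det\big[M(y_i,u_j)-M(y_i,u_0)\big]_{i,j=1}^{L+1}=0 \tag{2}$$

for almost all $(y_1,\dots,y_{L+1},u_0,\dots,u_{L+1})\in J_1^{L+1}\times U^{L+2}$.

**The central object** is the transformed surface tested against a function $\phi\in C_c^\infty(U)$:

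$$\Lambda_\phi(y)=-\int h(Q(y,u))\,\phi'(u)\,du=\int\phi(F(x,y))\,dh(x). \tag{3}$$

By the first expression, these functions span a space of dimension at most $L$. By the second, they are differentiable in $y$ however rough $h$ is.

**Theorem 1 (Free reverse basis of any rank).** Fix $r$ and $L\ge1$. There is a $(6L-1)$-parameter family $\Xi$, depending only on $r$ and $L$, with the following property. If $\xi\in\overline{\mathcal B}_L(r)$ and Assumptions 1 and 2 hold on $I\times J$, then every nonempty open subinterval of $I$ contains a nonempty open interval on which

$$\xi=\Xi(\theta,\cdot)+c$$

for some $\theta\in\mathbb R^{6L-1}$ and $c\in\mathbb R$.

*Proof sketch.* At a suitable $y_*$, the derivatives of $\Lambda_\phi$ of orders $L$ and $L+1$ are fixed linear combinations of those of order below $L$. These relations are two differential equations for $W=\partial_u h(Q(y_*,u))$. Their highest derivatives fall on $E_1^LW$ and $E_1^{L+1}W$, where $E_1=F_y(Q(y_*,u),y_*)$.

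We take these two products as unknowns. Their quotient is $E_1$, whose derivative is the conditional score up to a constant. Inverting the score closes a first-order system with $3L+1$ variables and $3L+1$ constants. One constraint and two scalings leave $6L-1$ parameters. Appendix A.2 contains the complete proof. ∎

**Remark 1.** Counting $c$, the bound at $L=1$ is six rather than nine. This saving comes from using scaling symmetries and rational base points. The larger gains are the range $L\ge2$ and the passage from $\mathcal B_L$ to $\overline{\mathcal B}_L$.

### 4.2 The whole support

From now on, causes take values in a fixed open interval $\mathcal X$, possibly $\mathbb R$, and $\xi$ is locally bounded on $\mathcal X$.

**Assumption 3 (Dominated mechanism).** For some open interval $J$, the density $r$ is positive and $C^{L+2}$ on $\mathcal X\times J$, and $\partial_y^jr$ is bounded there for $0\le j\le L+1$.

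By dominated convergence, Assumption 2 then holds for every such cause.

**Theorem 2 (Global parametrization).** Suppose Assumption 3 holds and that, for each $y\in J$, the function $\partial_x\partial_y\log r(y\mid\cdot)$ has at most $N$ zeros in $\mathcal X$. Put

$$d=6L-1+2N(3L-1).$$

There are $d$-parameter families $\Xi_0,\dots,\Xi_{2N}$, independent of the cause, with the following property. Let $\xi\in\mathcal B_L(r)$ have a representation (1) with $g$ strictly increasing and locally Lipschitz. Then for some $\theta\in\mathbb R^d$:

1. the domains of the functions $\Xi_i(\theta,\cdot)$ are disjoint intervals, possibly empty, that cover $\mathcal X$ except for at most $2N$ points;
2. $\xi=\Xi_i(\theta,\cdot)+c$ on the $i$th interval, with one constant $c$ fixed by $\int e^\xi=1$.

In particular, if $N=0$, then $6L-1$ numbers determine the entire cause density.

*Proof sketch.* The system in Theorem 1 can now degenerate only at critical points of the conditional score and at zeros of $E_1$. Rolle's theorem bounds the number of the latter by $N$. All resulting pieces share the constants of the system, and each extra piece needs $3L-1$ initial values. See Appendix A.3. ∎

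**Remark 2.** Let $Y=g_0(a_0(X)+\varepsilon)$ with standard Gaussian noise, smooth $a_0$, and a smooth increasing diffeomorphism $g_0$. Assumption 3 holds for every $L$ when $J$ is relatively compact in the range of $g_0$. The mixed derivative is $a_0'(x)(g_0^{-1})'(y)$, so $N$ is the number of critical points of $a_0$.

**Scope of the assumptions.** Score variation cannot be dropped: under uniform additive noise, every positive cause density is reverse-compatible. Linear growth in $N$ is also unavoidable in Theorem 2, already at $L=2$. Appendix A.5 gives both examples.

## 5 Causal scoring at every fitted rank

Define the reverse population score

$$S_L(\xi)=\inf_{M\in\mathcal M_L}\mathbb E\int_0^1\big(Q(Y,u)-M(Y,u)\big)^2\,du. \tag{4}$$

Kamimura and Pham minimize over a subclass of $\mathcal M_L$, so their reverse score is at least $S_L$. If $S_L(\xi)=0$, a minimizing sequence has an almost-everywhere convergent subsequence, and therefore $\xi\in\overline{\mathcal B}_L(r)$.

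**Corollary 3 (Generic positivity).** Suppose Assumption 3 holds and $\partial_x\partial_y\log r$ is not identically zero on $\mathcal X\times J$. Let $\xi_0$ be any locally bounded log-density on $\mathcal X$. Let $\varphi_1,\varphi_2,\dots$ be continuous functions that, together with $1$, are linearly independent on every open interval. Write $\xi_\eta$ for the normalization of $\xi_0+\sum_k\eta_k\varphi_k$, when it exists.

1. For every $m$, the set $\{\eta\in\mathbb R^m:\xi_\eta\in\overline{\mathcal B}_L(r)\}$ has Hausdorff dimension at most $6L-1$.
2. Suppose Assumption 3 holds on $J$ for every $L$. Let $\eta_1,\eta_2,\dots$ be independent random variables with Lebesgue densities and $\sum_k|\eta_k|\|\varphi_k\|_\infty<\infty$ almost surely. Then, almost surely, $S_L(\xi_\eta)>0$ for all $L\ge1$.

The proof is in Appendix A.4. It uses finite-dimensional slices, as in the theory of prevalence (Hunt et al., 1992). One admissible choice in part 2 is $\varphi_k(x)=\cos kx$ with $\eta_k\sim\mathcal N(0,4^{-k})$.

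If the forward mechanism is an LRQS with $K$ components, its forward score is zero for every fitted rank $L\ge K$. Under part 2, the population rule therefore almost surely selects the causal direction at all these ranks.

## 6 Limitations and conclusions

**Limitations.** We do not know whether $6L-1$ is optimal, or whether the dimension must grow with $L$. Gaussian causes under a linear Gaussian mechanism show that it is at least two. For a prescribed basis, the earlier count $2L+3$ remains smaller than ours. Theorem 2 concerns exact representations and does not cover their limits. We give no quantitative lower bound on the score and no finite-sample guarantee.

**Conclusion.** Generic identifiability of LRQS does not depend on prescribing the reverse basis or limiting it to one component. It holds at every finite rank and survives limits of reverse models, so it applies to the population score that the method estimates.

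## Appendix A: Theoretical details

### A.1 Proof of Proposition 1

We first describe how a sequence of monotone functions can degenerate.

**Lemma 4.** Let $h_n:D\to[-\infty,\infty]$ be nondecreasing on an open interval $D$. Suppose that, for all $x<x'$ in $D$, eventually $-\infty<h_n(x)<h_n(x')<\infty$. Along a subsequence, there are a nonempty open interval $D'\subseteq D$ and constants $c_n$ for which one of the following holds.

- **(a)** For some $d_n>0$, the functions $(h_n-c_n)/d_n$ converge pointwise on $D'$ to a bounded, nonconstant, nondecreasing function.
- **(b)** For some $\epsilon\in\{\pm1\}$, the functions $k_n=\epsilon(h_n-c_n)$ are eventually positive at each point of $D'$, and $(k_n(x')/k_n(x))^\epsilon\to\infty$ for all $x<x'$ in $D'$.

*Proof.* Write $\Delta_n[a,b]=h_n(b)-h_n(a)$. Suppose $\limsup\Delta_n[b,c]/\Delta_n[a,d]>0$ for some $a<b<c<d$. Then Helly's selection theorem gives (a) on $(a,d)$, with $c_n=h_n(a)$ and $d_n=\Delta_n[a,d]$. Assume from now on that all these ratios tend to zero.

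If $\Delta_n[a,b]/\Delta_n[a,c]\to0$ for all $a<b<c$, fix any $a$. Then (b) holds to the right of $a$, with $\epsilon=1$ and $c_n=h_n(a)$.

Otherwise, along a subsequence, $\Delta_n[a,b]\ge\delta\Delta_n[a,c]$ for some $a<b<c$ and $\delta\in(0,1]$. For $x<x'<a$ this gives $\Delta_n[x',b]\ge\delta\Delta_n[x',c]$, so

$$\frac{\Delta_n[x',c]}{\Delta_n[x,c]}\le\frac1\delta\,\frac{\Delta_n[x',b]}{\Delta_n[x,c]}\longrightarrow0.$$

Thus (b) holds to the left of $a$, with $\epsilon=-1$ and $c_n=h_n(c)$. ∎

To prove the proposition, let $g_n(z_n)\to Q$ on a set $G\subseteq R$ of full measure. A *$k$-grid* is an array $(y_i,u_j)_{i,j=1}^k$. We use three consequences of Fubini's theorem and strict monotonicity:

- almost every grid lies in any given set of full measure;
- level sets of $Q$ are null;
- almost every grid has pairwise distinct $Q$-values.

On $D=Q(R)$ put $h_n(x)=\inf\{t:g_n(t)\ge x\}$. For $p\in G$ and $x<Q(p)<x'$, eventually

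$$h_n(x)\le z_n(p)\le h_n(x'). \tag{5}$$

If $p,p'\in G$ and $Q(p)<Q(p')$, then eventually $z_n(p)<z_n(p')$. Since $Q(G)$ is dense in $D$, these two facts verify the hypothesis of Lemma 4.

**Case (a).** Let $h$ be the limit. By (5), $(z_n(p)-c_n)/d_n\to h(Q(p))$ whenever $p\in G$ and $Q(p)\in D'$ is a continuity point of $h$. This covers almost all of $Q^{-1}(D')$.

Choose a point whose $Q$-value lies in the support of $dh$ in $D'$, and a rectangle $R_1$ around it with $Q(R_1)\subseteq D'$. Each $(z_n-c_n)/d_n$ satisfies (2), so the limit does too.

**Case (b).** Put $w_n=\epsilon(z_n-c_n)$, $\ell_n=\log w_n$, and $\psi_n(x)=\log k_n(\epsilon x)$, with $\log t=-\infty$ for $t\le0$. It suffices to treat $\epsilon Q$, since a function $\psi$ that works for it yields $h(x)=\epsilon\psi(\epsilon x)$ for $Q$.

Rename $\epsilon Q$ as $Q$, shrink $R$ so that $Q(R)\subseteq\epsilon D'$, and reflect the axes so that $Q$ increases in both variables. On $Q(R)$ the functions $\psi_n$ are nondecreasing, and for $p\in G$,

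$$\begin{aligned}&\psi_n(x')-\psi_n(x)\to\infty&&\text{if }x<x',\\ &\psi_n(x)\le\ell_n(p)\le\psi_n(x')\ \text{ eventually}&&\text{if }x<Q(p)<x'.\end{aligned} \tag{6}$$

Let $m=L+2$. On an $m$-grid in $G$, the matrix of $w_n$ is singular and eventually has positive entries. In the Leibniz expansion of its determinant, the largest absolute term is thus at most $m!$ times the second largest. Therefore, as $\sigma$ ranges over permutations,

$$\text{the two largest sums }\sum_i\ell_n(y_i,u_{\sigma(i)})\text{ differ by at most }\log m!. \tag{7}$$

Apply Lemma 4 again, now to $\psi_n$ on $Q(R)$, and call the resulting interval $D''$.

*Step 1: alternative (b) cannot recur.* Suppose it holds with $\epsilon'$ and $c_n'$. Take an $m$-grid in $G$ with distinct $Q$-values in $D''$, and set $e_n(p)=\epsilon'(\ell_n(p)-c_n')$.

The functions $\epsilon'(\psi_n-c_n')$ are eventually positive at each point of an open interval and have diverging increments. They therefore tend to $+\infty$ pointwise. By (6), each $e_n(p)$ tends to $+\infty$, and the ratio for any two distinct grid points tends to $0$ or $\infty$.

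The difference between two permutation sums is a nonempty signed sum of distinct $e_n(p)$. Its largest term dominates, so its absolute value diverges. This contradicts (7).

Hence $(\psi_n-c_n')/d_n\to\psi$ on $D''$, with $\psi$ bounded, nondecreasing and nonconstant. By (6), $d_n\to\infty$. Put $M=\psi\circ Q$, and call $p\in G$ *regular* if $Q(p)\in D''$ is a continuity point of $\psi$. Almost every point of $Q^{-1}(D'')$ is regular. At regular points, $M$ is continuous and $(\ell_n-c_n')/d_n\to M$.

Call a grid of regular points *nonsingular* if exactly one permutation maximizes $\sum_iM(y_i,u_{\sigma(i)})$. Dividing (7) by $d_n$ shows that there is no nonsingular $m$-grid.

*Step 2: $\psi$ is strictly increasing on an interval.* Suppose $\psi$ equals a constant $c>\inf\psi$ on an open interval. Then there are $x_1<x_2$ in $D''$ with $\psi<c$ to the left of $x_1$ and $\psi=c$ on $(x_1,x_2)$.

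Choose nearby points $(y_i,u_i)$ on the decreasing curve $Q=x_1$, with $y_1<\dots<y_m$ and $u_1>\dots>u_m$. Increase the $u_i$ slightly, and perturb the grid to make it regular. This gives $Q(y_i,u_j)\in(x_1,x_2)$ for $j\le i$, and $Q(y_i,u_j)<x_1$ for $j>i$.

Thus $M=c$ on and below the diagonal, and $M<c$ above it. The identity is the unique maximizer, a contradiction. So $\psi$ is strictly increasing on $\{\psi>\inf\psi\}$. Fix an open rectangle $R'$ that $Q$ maps into this interval.

*Step 3: $M$ is additive on a rectangle.* Suppose every open subrectangle of $R'$ contains a nonsingular $2$-grid. We show that a nonsingular $k$-grid in $R'$ then yields a nonsingular $(k+1)$-grid.

Label the $k$-grid so that the identity wins by a margin $\gamma>0$. Add a row and a column, indexed by $0$, that duplicate row and column $1$. For a permutation $\sigma$ of $\{0,\dots,k\}$, draw the arrows $i\to\sigma(i)$ and identify the vertices $0$ and $1$. In-degrees equal out-degrees, so the arrows decompose into loops and simple cycles.

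Each simple cycle of length at least two loses at least $\gamma$ against the corresponding diagonal entries. Only the identity and the transposition $(0\,1)$ consist entirely of loops. These two permutations tie, and they beat all others by at least $\gamma$.

Now move rows and columns $0,1$ to a nonsingular $2$-grid very close to $(y_1,u_1)$. Then perturb all coordinates by a still smaller amount to make the whole grid regular. By continuity at regular points, the two leading permutations still beat the others, while their tie is broken. The new grid is nonsingular.

Induction would produce a nonsingular $m$-grid, which is impossible. So some open rectangle $R_1\subseteq R'$ has no nonsingular $2$-grid. On it,

$$M(y,u)-M(y,u_0)=M(y',u)-M(y',u_0)$$

for almost all arguments. The rows in (2) coincide, and $h=\psi$ has the required properties. ∎

### A.2 Proof of Theorem 1

Steps 1–4 are also used for Theorem 2, so we state their setting separately. The density $r$ is positive and $C^{L+2}$ on $I\times J$, and Assumption 2 holds. The open rectangle $R_1=J_1\times U$ satisfies $J_1\subseteq J$ and $Q(R_1)\subseteq I$. The real function $h$ is nondecreasing on $Q(R_1)$ and satisfies (2).

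In this setting $p_Y>0$ on $J$, and

$$F(x,y)=F(x_0,y)+\int_{x_0}^x\frac{e^{\xi(x')}r(y\mid x')}{p_Y(y)}\,dx'. \tag{8}$$

Hence $\partial_y^jF$ is jointly continuous on $I\times J$ for $j\le L+1$, and $F(\cdot,y)$ is increasing and locally bi-Lipschitz on $I$. In particular, $Q$ is continuous on $R_1$ and $F(Q(y,u),y)=u$.

**Step 1: two linear relations.** The equality in (3) is integration by parts for Stieltjes measures. Locally in $y$, the last integrand is supported in a fixed compact subset of $Q(R_1)$. Thus $\Lambda_\phi\in C^{L+1}(J_1)$.

Multiply column $j$ of (2) by $-\phi_j'(u_j)$ and integrate over $u_1,\dots,u_{L+1}$. Since $\int\phi_j'=0$, we get $\det[\Lambda_{\phi_j}(y_i)]=0$ for almost all $(y_i)$, and hence for all $(y_i)$ by continuity. So the $\Lambda_\phi$ are linear combinations of the coordinates of one $C^{L+1}$ curve $\mathbf b:J_1\to\mathbb R^L$.

Take any open subinterval of $J_1$. Let $\ell\le L$ be maximal such that $\mathbf b,\dots,\mathbf b^{(\ell-1)}$ are independent at some point of it. If $\ell=0$, then $\mathbf b$ vanishes there. Otherwise, near that point, $\mathbf b^{(\ell)}$ is a combination of the lower derivatives with continuous coefficients.

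By uniqueness for linear differential equations, a covector annihilating these $\ell$ vectors at one point annihilates $\mathbf b$ nearby. So $\mathbf b$ stays in a fixed $\ell$-dimensional space, which these $\ell$ vectors span at each nearby point.

Consequently, for every $y_*$ in a dense open subset of $J_1$, there are constants $A_j,\tilde A_j$, $0\le j<L$, such that for all $\phi$,

$$\Lambda_\phi^{(L)}(y_*)=\sum_{j<L}A_j\Lambda_\phi^{(j)}(y_*),\qquad \Lambda_\phi^{(L+1)}(y_*)=\sum_{j<L}\tilde A_j\Lambda_\phi^{(j)}(y_*). \tag{9}$$

**Step 2: first-order equations and regularity.** Fix such a $y_*$. Put

$$x(u)=Q(y_*,u),\qquad E_j(u)=(\partial_y^jF)(x(u),y_*),\qquad \alpha(x)=\partial_y\log r(y_*\mid x).$$

Let $c_i=p_Y(y_*)\,(1/p_Y)^{(i)}(y_*)$, so that $c_0=1$. Differentiate (8) in $y$ and substitute $du=p(x\mid y_*)\,dx$. For $1\le j\le L+1$, this shows that $E_j$ is $C^1$ and

$$E_j'(u)=s_j(x(u)),\qquad s_j(x)=\sum_{i=0}^j\binom ji c_i\,\frac{\partial_y^{j-i}r(y_*\mid x)}{r(y_*\mid x)}. \tag{10}$$

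Each $s_j$ is $C^1$, and $s_1=\alpha+c_1$.

Let $W$ be the distributional derivative of $h(x(u))$, a nonnegative Radon measure on $U$. Faà di Bruno's formula applied to (3) gives

$$\Lambda_\phi^{(j)}(y_*)=\sum_{n=0}^j\int\phi^{(n)}B_{j,n}(E_1,\dots,E_j)\,dW.$$

Here $B_{j,n}$ is the partial Bell polynomial. It is homogeneous of degree $n$, vanishes for $n>j$, and satisfies $B_{j,j}=E_1^j$. Define

$$\beta_n=B_{L,n}-\sum_{j<L}A_jB_{j,n},\qquad\tilde\beta_n=B_{L+1,n}-\sum_{j<L}\tilde A_jB_{j,n},$$

and the distributions

$$P_n=\sum_{i=n}^{L}(-\partial_u)^{i-n}(\beta_iW),\qquad\tilde P_n=\sum_{i=n}^{L+1}(-\partial_u)^{i-n}(\tilde\beta_iW).$$

The relations (9) say exactly that $P_0=\tilde P_0=0$. The definitions give

$$\begin{aligned}P_n'&=\beta_{n-1}W-P_{n-1}&&(1\le n\le L),\\ \tilde P_n'&=\tilde\beta_{n-1}W-\tilde P_{n-1}&&(1\le n\le L+1),\end{aligned} \tag{11}$$

and

$$P_L=E_1^LW,\qquad\tilde P_{L+1}=E_1^{L+1}W. \tag{12}$$

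A distribution whose derivative is a Radon measure is a locally bounded function. By induction from $P_0=\tilde P_0=0$, all $P_n$ and $\tilde P_n$ are such functions.

On the open set $\{E_1\ne0\}$, equation (12) now shows that $W$ has a locally bounded density, also denoted $W$. Then (11) makes all $P_n,\tilde P_n$ locally Lipschitz there. By (12), $W$ is continuous on this set. A final use of (11) shows that all $P_n,\tilde P_n$ are $C^1$ on it.

**Step 3: closing the system.** Work on an interval on which $E_1\ne0$, $W>0$ and $\alpha'(x(u))\ne0$. Define the state and the constants by

$$\mathbf v=(P_1,\dots,P_L,\ \tilde P_1,\dots,\tilde P_{L+1},\ E_2,\dots,E_{L+1})\in\mathbb R^{3L+1},$$

$$\kappa=(A_0,\dots,A_{L-1},\ \tilde A_0,\dots,\tilde A_{L-1},\ c_1,\dots,c_{L+1})\in\mathbb R^{3L+1}.$$

By (12), $E_1=\tilde P_{L+1}/P_L$ and $W=P_L/E_1^L$ are rational functions of $\mathbf v$. So (11), together with (10) for $j\ge2$, takes the form $\mathbf v'=\mathbf V(\mathbf v,x(u))$. The field $\mathbf V$ is $C^1$ in $(\mathbf v,x,\kappa)$ wherever $P_L\tilde P_{L+1}\ne0$.

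It remains to use (10) for $j=1$. Differentiating $E_1=\tilde P_{L+1}/P_L$ by means of (11) gives

$$\alpha(x(u))+c_1=\rho(\mathbf v(u)),\qquad \rho(\mathbf v)=\frac{\tilde\beta_LW-\tilde P_L-E_1(\beta_{L-1}W-P_{L-1})}{P_L}. \tag{13}$$

The function $\rho$ is rational in $\mathbf v$ and involves neither $x$ nor the $c_i$. Since $\alpha'\ne0$, equation (13) shows that $x(u)$ is $C^1$. Its derivative is positive because it is locally bi-Lipschitz. Differentiating (13) yields

$$\alpha'(x)\,x'(u)=\Gamma(\mathbf v,x),\qquad\Gamma=\nabla_{\mathbf v}\rho\cdot\mathbf V.$$

Thus $\omega=\alpha'/\Gamma$ is positive along the solution. It equals $du/dx$, which is $p(x\mid y_*)$ almost everywhere. Taking $x$ as the independent variable and applying Bayes' rule, we obtain

$$\frac{d\mathbf v}{dx}=\omega(\mathbf v,x)\,\mathbf V(\mathbf v,x), \tag{14}$$

$$\xi(x)=\log\omega(\mathbf v(x),x)-\log r(y_*\mid x)+\log p_Y(y_*). \tag{15}$$

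We regard (14) as an equation on the open set where $P_L\tilde P_{L+1}\ne0$, $\alpha'\Gamma>0$, and $r$ is positive and $C^{L+2}$ near $(x,y_*)$. Its right side is $C^1$ in $(\mathbf v,x,\kappa)$ and is specified by $r$, $L$ and $y_*$ alone.

**Step 4: counting parameters.** Choose a rational $x_*$ in the $x$-interval of Step 3. For $\lambda,\mu>0$, consider the rescaling

$$u\mapsto\lambda u,\quad E_j\mapsto\lambda E_j,\quad W\mapsto\mu W,\quad P_n\mapsto\mu\lambda^nP_n,\quad\tilde P_n\mapsto\mu\lambda^n\tilde P_n,$$

with $x$ and $\kappa$ unchanged. Since $\beta_n$ and $\tilde\beta_n$ are homogeneous of degree $n$, it preserves (10)–(12), and hence (13) and (14). It multiplies $\omega=du/dx$ by $\lambda$, which changes only the additive constant in (15).

We may therefore assume $W=1$ and $E_1=\pm1$ at $x_*$. This fixes the initial values of $P_L$ and $\tilde P_{L+1}$, leaving $3L-1$ initial values. Equation (13) at $x_*$ determines $c_1$, leaving $3L$ constants. Collect these $6L-1$ numbers in $\theta$.

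Let $\mathbf v_\theta$ be the corresponding maximal solution of (14). By uniqueness and differentiable dependence on initial data and parameters,

$$\Xi(\theta,x)=\log\omega(\mathbf v_\theta(x),x)-\log r(y_*\mid x)$$

is $C^1$ on an open subset of $\mathbb R^{6L-1}\times\mathbb R$. Merge these families over both signs and all rational pairs $(x_*,y_*)$. The result depends only on $r$ and $L$.

**Step 5: finding a suitable interval.** Let $\xi$ satisfy the hypotheses of Theorem 1, and let $I'\subseteq I$ be a nonempty open interval. For $y\in J$, equation (8) gives, for almost every $x$,

$$\partial_xF_y(x,y)=\big(\partial_y\log r(y\mid x)-(\log p_Y)'(y)\big)\,p(x\mid y).$$

The first factor is strictly monotone in $x$, and the second is positive. So $F_y$ is nonzero at some $(x_1,y_1)\in I'\times J$, and by continuity on a rectangle $I''\times J''\subseteq I'\times J$ around that point.

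On a small rectangle $R$ around $(y_1,F(x_1,y_1))$, we have $y\in J''$, and $Q$ is continuous, takes values in $I''$, and is strictly monotone in each variable. Since $p_Y>0$ on $J$, the convergence in Definition 1 holds Lebesgue-almost everywhere on $R$. Proposition 1 supplies $R_1=J_1\times U$ and $h$.

Choose $x_2\in Q(R_1)$ in the support of $dh$. The set $\{y\in J_1:F(x_2,y)\in U\}$ is open and nonempty, so it contains a rational $y_*$ for which (9) holds. For this choice, $W$ is a nonzero measure and $E_1$ has no zeros on $U$.

By Step 2, $W$ is continuous, and therefore positive on an interval. Assumption 1 gives $\alpha'\ne0$ there. Steps 3 and 4 now yield $\xi=\Xi(\theta,\cdot)+c$ on a subinterval of $I'$. ∎

### A.3 Proof of Theorem 2

The range of $g$ is an interval containing a dense subset of $\mathcal X$, so $h=g^{-1}$ is defined on $\mathcal X$. It satisfies (2) on $R_1=J\times(0,1)$. Apply Steps 1 and 2 of Appendix A.2 with $I=\mathcal X$ and a rational $y_*$. One vector $\kappa$ then serves on all of $(0,1)$.

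Since $g$ and $F(\cdot,y_*)$ are locally Lipschitz, the measure $W$ locally dominates a positive multiple of Lebesgue measure. Its continuous density is thus positive wherever $E_1\ne0$.

By Assumption 3, the function $\partial_yp(\cdot\mid y_*)$ is integrable with integral zero. Hence $E_1(u)\to0$ as $u\to0$ and as $u\to1$. If $E_1$ has $k$ distinct zeros in $(0,1)$, Rolle's theorem gives $k+1$ zeros of $E_1'=\alpha(x(u))+c_1$. A second application gives $k$ zeros of $\alpha'$. Therefore $E_1$ has at most $N$ zeros.

Remove from $\mathcal X$ the zeros of $\alpha'$ and of $F_y(\cdot,y_*)$. At most $2N+1$ intervals remain, and Step 3 applies on each.

Each of these intervals is the maximal interval of existence, within $\mathcal X$, of its solution of (14). Indeed, an extension through an endpoint would force both $\alpha'$ and $E_1=\tilde P_{L+1}/P_L$ to be nonzero there. So the initial data also determine the endpoints.

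Choose a rational base point in each interval. Normalize on the first interval as in Step 4, and apply the same $\lambda$ to all intervals. This uses $6L-1$ parameters, determines $\kappa$, and keeps the additive constant in (15) common to all intervals.

On each further interval choose $\mu$ separately, so that $W=1$ at the base point. This does not change $\omega$. Equation (13) then determines the initial value of $\tilde P_L$ from the others, because $\rho$ is affine in $\tilde P_L$ with slope $-1/P_L$. Each further interval thus needs $3L-1$ parameters.

The total is at most $6L-1+2N(3L-1)$. Pad with unused coordinates and empty families if necessary. Finally, merge over the countably many choices of $y_*$, sign and base points. ∎

### A.4 Proof of Corollary 3

Assumption 1 holds on some rectangle, and Assumption 2 holds there for every cause considered. Let $\Xi$ be the family of Theorem 1.

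For a nondegenerate compact interval $C\subset\mathcal X$ with rational endpoints, let $\Theta_C$ be the open set of $\theta$ for which $\Xi(\theta,\cdot)$ is defined on all of $C$. Let $\mathcal N_C$ be the set of $\eta$ such that, for some $\theta\in\Theta_C$, the function $\xi_0+\sum_k\eta_k\varphi_k-\Xi(\theta,\cdot)$ is constant on $C$. By Theorem 1, $\xi_\eta\in\overline{\mathcal B}_L(r)$ implies $\eta\in\bigcup_C\mathcal N_C$.

*Part 1.* By linear independence, there are continuous functions $\chi_1,\dots,\chi_m$ on $C$ with $\int_C\chi_j=0$ and $\int_C\chi_j\varphi_k=\delta_{jk}$ for $j,k\le m$. Every $\eta\in\mathcal N_C$ satisfies

$$\eta_j=\int_C\chi_j(x)\big(\Xi(\theta,x)-\xi_0(x)\big)\,dx$$

for some $\theta\in\Theta_C$. So $\mathcal N_C$ lies in a $C^1$ image of an open subset of $\mathbb R^{6L-1}$ and has Hausdorff dimension at most $6L-1$. The bound passes to the countable union.

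*Part 2.* The functions $\Xi(\theta,\cdot)+c$, with $\theta\in\Theta_C$ and $c\in\mathbb R$, form a $\sigma$-compact subset of $L^2(C)$. Hence $\{\eta\in\mathcal N_C\}$ is measurable.

Condition on $(\eta_k)_{k>6L}$ and absorb these terms into $\xi_0$. The argument for part 1, with $m=6L$, shows that the corresponding section of $\mathcal N_C$ is Lebesgue-null. The event therefore has probability zero. A countable union over $C$ and $L$ completes the proof. ∎

### A.5 Examples on the scope of the assumptions

**Uniform noise.** Let $Y=X+\varepsilon$ with $\varepsilon\sim\mathrm{Unif}(-1,1)$, and let $X$ have any positive density on $\mathbb R$. Then

$$F_X(Q(y,u))=F_X(y-1)+\big(F_X(y+1)-F_X(y-1)\big)u.$$

Every such cause lies in $\mathcal B_1(r)$. Here $r$ is positive and smooth inside its support, but $\partial_x\partial_y\log r=0$.

**Growth in $N$.** For $|y|<1$, let

$$T_y(v)=v+\frac{y\sin2\pi v}{4\pi}.$$

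This increasing diffeomorphism of $\mathbb R$ fixes $\tfrac12\mathbb Z$ and commutes with integer shifts. Put $p_0(x\mid y)=(T_y^{-1})'(x)$, $f_0(x)=\int_{-1}^1p_0(x\mid y)\,dy$, and $r=p_0/f_0$. The conditional density $r$ is smooth, positive, and periodic in $x$.

With $v=T_y^{-1}(x)$, direct differentiation gives

$$\partial_x\partial_y\log r=\pi\sin(2\pi v)\,\big(1+O(|y|)\big)$$

uniformly in $x$. For $\mathcal X=(0,m)$ and a small interval $J$ around zero, Theorem 2 therefore applies with $N=2m-1$.

Take any positive weights $w_1,\dots,w_m$ summing to one, and let the cause density be $w_kf_0/2$ on $(k-1,k)$. Then $p(x\mid y)=w_kp_0(x\mid y)$ on that interval. Let $q$ be the quantile function of the step density with heights $w_k$. We obtain

$$Q(y,u)=q(u)+y\,\frac{\sin2\pi q(u)}{4\pi},$$

which lies in $\mathcal M_2$ with $g$ the identity. These causes form a family of dimension $m-1=(N-1)/2$. On $\mathcal X=\mathbb R$, the same construction with infinitely many weights gives an infinite-dimensional family. So for general conditional densities $r$, Theorem 1 cannot be made global without a further hypothesis.
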